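# Budgeted Treatment Effect Estimation with a Learned Linear Representation and No Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for estimating heterogeneous treatment effects under an outcome budget often alternate between learning a representation and querying outcomes. We determine how many queries this task needs, and identify cases where alternating does and does not help. We assume bounded covariates, bounded outcome errors, and Lipschitz outcome heads on an unknown norm-bounded linear representation of fixed dimension $k$. The pool of units is arbitrary and overlap is not assumed. The goal is to match the minimax error attainable with all outcomes, up to a constant factor and a tolerance $\varepsilon$ no smaller than the noise level.

For $k\le2$, the worst-case budget is $\exp(\Theta(\varepsilon^{-2}))$, with or without adaptivity. For larger $k$, this holds up to a logarithm in the exponent. The upper bound depends on neither the pool size nor the number of covariates. For $k=1$, monotone heads and one prescribed subgroup, an alternating method needs only $\tilde O(\varepsilon^{-2})$ queries, which is optimal up to logarithms, whereas any fixed number of rounds still needs $\exp(\Theta(\varepsilon^{-2}))$. We also treat sub-Gaussian noise, under a benchmark that allows polynomially many exceptional units.

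## 1. Introduction

Personalized decisions require knowing how the effect of a treatment varies across individuals. Covariates and treatments are often already on record, while each outcome must be bought, for instance by a laboratory test. Qin et al. (2021) formulated this as *budgeted* heterogeneous treatment effect (HTE) estimation. Their method, QHTE, learns a representation, queries a core-set that covers the pool in that representation, and repeats.

Representations matter because treated and control units rarely overlap in high dimension, although they may overlap in the few directions that determine the outcome. If a correct $k$-dimensional representation is known, a cover with $O(\varepsilon^{-k})$ units is as informative as the whole pool, up to tolerance $\varepsilon$. If it is unknown, the procedure is circular: outcomes are needed to learn the representation, and the representation is needed to choose the outcomes. The bound of Qin et al. evaluates a given representation and core-set. It leaves open whether any budget independent of the pool size suffices, and whether alternating gains anything.

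We answer both questions for Lipschitz heads on a learned linear representation. We make three contributions.

1. **A finite budget suffices on every pool, but it must be exponential.** One batch of $\exp(\tilde O(\varepsilon^{-2}))$ queries matches the whole pool, for any fixed $k$ (Theorem 3). Conversely, on some pools that identify the effect almost exactly, every adaptive method with $B$ noiseless queries has error $\Omega(1/\sqrt{\log B})$ (Theorem 6).
2. **Monotone heads make alternation exponentially better.** For $k=1$ and one subgroup, $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ adaptive queries suffice on every pool (Theorem 9). The whole effect function can be learned with a polynomial budget when the pool identifies each subgroup's effect (Corollary 10).
3. **This gain requires many rounds.** With monotone heads, $R$ rounds leave a worst-case error of $\Omega(1/(R\sqrt{\log B}))$ (Theorem 7). A pilot study followed by one targeted batch therefore has the same worst-case rate as a single batch.

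*Table 1. Worst-case budget needed to match the pool at tolerance $\varepsilon$ (Definition 2), when outcome errors are at most $\varepsilon$.*

| Heads | Target | Fixed number of rounds | Unlimited rounds |
|---|---|---|---|
| Lipschitz, $k\le2$ | one subgroup or a population | $\exp(\Theta(\varepsilon^{-2}))$ | $\exp(\Theta(\varepsilon^{-2}))$ |
| Monotone, $k=1$ | one subgroup | $\exp(\Theta(\varepsilon^{-2}))$ | $\tilde\Theta(\varepsilon^{-2})$ |
| Monotone, $k=1$ | a population | $\exp(\Theta(\varepsilon^{-2}))$ | $\exp(\Theta(\varepsilon^{-2}))$ |

Section 2 reviews earlier work and Section 3 states the problem. Section 4 proves the core-set theorem and the main lower bounds. Section 5 gives the alternating method, Section 6 treats random noise, and Section 7 concludes.

## 2. Related Work

QHTE combines the networks of Shalit et al. (2017) with the core-sets of Sener & Savarese (2018). Later acquisition rules use information gain (Jesson et al., 2021; E. Gao et al., 2025) or counterfactual covering radii (Wen et al., 2025). Budget guarantees are known for linear models in which the analyst assigns treatments (Addanki et al., 2022; J. Gao et al., 2026). The failure of overlap in high dimension, and its repair by representations, are studied by D'Amour et al. (2021) and Clivio et al. (2026).

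Two results in active learning are closest to ours. Hübotter et al. (2024) approach the smallest uncertainty obtainable from the accessible data, in a Gaussian process model with a given kernel. Gajjar et al. (2024) learn single-index models in dimension $d$ from $\tilde O(d)$ non-adaptive labels, with error measured on points that can be labeled. Here the representation is unknown, and error is measured on counterfactuals, which cannot be labeled. We know of no earlier matching bounds in this setting.

Our proofs borrow several ideas.

- The benchmark is the modulus of continuity from optimal recovery (Donoho, 1994), which Armstrong & Kolesár (2021) use for treatment effects over convex classes.
- Lemma 2 combines the perceptron argument (Novikoff, 1962) with the enumeration of guesses used for clustering core-sets (Bădoiu et al., 2002). Theorem 3 resembles the dimension-free Helly theorem of Adiprasito et al. (2020), but its constraints are not convex.
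- The lower bounds hide informative points (Dasgupta, 2005), count paths of decision trees (as in Diakonikolas et al., 2024), and use pointer chasing (Nisan & Wigderson, 1993).
- The method combines disagreement queries (Cohn et al., 1994) with the thresholds of ordinal regression (Crammer & Singer, 2001).

## 3. Problem Setup

Let $\mathcal X$ be the unit ball of $\mathbb R^d$. The dimension is arbitrary, so $x$ may be the output of any fixed bounded feature map. We are given a pool $D=\{(x_i,t_i)\}_{i=1}^m$ with $x_i\in\mathcal X$ and $t_i\in\{0,1\}$, and a target distribution $p$ on $\mathcal X$. We assume no interference, consistency and ignorability, so that the factual outcome $y_i$ has mean $f(x_i,t_i)$, where $f(x,t)=\mathbb E[Y_t\mid x]$. The HTE is $\tau_f(x)=f(x,1)-f(x,0)$.

**Assumption 1 (Model).** We have $f(x,t)=g_t(Wx)$ for an unknown $W\in\mathbb R^{k\times d}$ with $\|W\|_F\le1$ and unknown *heads* $(g_0,g_1)\in\mathcal G$. Here $\mathcal G$ is a known set of pairs of 1-Lipschitz functions from the unit ball of $\mathbb R^k$ to $[-1,1]$.

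Any such $f$ is called a *model*. *Lipschitz heads* means that $\mathcal G$ contains all such pairs. *Monotone heads* means that $k=1$ and $\mathcal G$ consists of all pairs of monotone such functions. A deep network whose first layer has $k$ units is also covered, provided its later layers form heads of this kind.

**Assumption 2 (Bounded errors).** We have $|y_i-f(x_i,t_i)|\le\eta$ for a known $\eta\ge0$.

Section 6 replaces Assumption 2 by random noise. An algorithm may be randomized, and queries at most $B$ outcomes. It uses $R$ *rounds* if it queries in $R$ batches, each chosen from the outcomes of earlier batches. The *error* of its output $h$ is the $L_2(p)$ norm $\|h-\tau_f\|_p$, which is the square root of the usual PEHE loss. A point mass $p$ describes one subgroup.

Without overlap, even the whole pool may leave the effect uncertain. We measure this uncertainty as follows.

**Definition 1 (Modulus).** For $s\ge0$, let
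$$\omega_p(s)=\sup\Big\{\|\tau_f-\tau_{f'}\|_p:\ f,f'\text{ are models and }\max_i|f(x_i,t_i)-f'(x_i,t_i)|\le s\Big\}.$$
We write $\omega_x$ when $p$ is the point mass at $x$.

**Proposition 1 (Standard).** *With all $m$ outcomes, error at most $\omega_p(2\eta)$ can be guaranteed. No bound smaller than $\omega_p(2\eta)/2$ can be guaranteed with probability above $1/2$.*

*Proof.* A model that fits every outcome within $\eta$ is within $2\eta$ of the truth on the pool. Conversely, two models within $2\eta$ on the pool can both generate the outcomes given by their midpoint. □

**Definition 2 (Matching).** An algorithm *matches the pool at tolerance $\varepsilon$* if, for every model and all admissible outcomes, its error is at most $3\omega_p(2\eta+\varepsilon)+\varepsilon$ with probability at least $2/3$.

**Definition 3 (Identifying pool).** A pool is *$\delta$-identifying* if $\omega_x(s)\le2s+\delta$ for all $s\ge0$ and all $x$ in the support of $p$.

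If $\eta\le\varepsilon$, matching an $\varepsilon$-identifying pool requires error at most $22\varepsilon$. This is how our lower bounds on error become the lower bounds on budget in Table 1.

Throughout, $\varepsilon\in(0,1/2]$. The constants $c,C>0$ are absolute, and $C_k$ depends only on $k$.

## 4. Theory

We use two classical covering bounds, for $r\in(0,1]$.

**(E1)** For $V\in\mathbb R^{q\times d}$, let $\|V\|_p^2=\mathbb E_p\|Vx\|^2$. The set $\{\|V\|_F\le\sqrt2\}$ is covered by $\exp(Cq/r^2)$ balls of radius $r$ in this seminorm. This follows from Sudakov's inequality (Vershynin, 2018, Section 7.4), by which a set of Gaussian width $w$ has a Euclidean $r$-net of size $\exp(Cw^2/r^2)$. With $\Sigma=\mathbb E_p xx^\top$, the set of matrices $V\Sigma^{1/2}$ has width at most $\sqrt{2q\operatorname{tr}\Sigma}\le\sqrt{2q}$.

**(E2)** Let $H(r)$ be the logarithm of the size of a smallest $r$-net of $\mathcal G$ in the supremum norm. Then $H(r)\le C_kr^{-k}$ (Kolmogorov & Tikhomirov, 1959).

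**A core-set for an unknown representation.** To compare two models, we stack their matrices into $V=(W;W')$, which has $q=2k$ rows. These stacks form a compact convex set $\mathcal V$ of squared Frobenius diameter 8. For heads $\gamma=(g,g')\in\mathcal G^2$, put $\Delta_{\gamma,V}(x,t)=g_t(Wx)-g'_t(W'x)$. The Lipschitz property gives
$$|\Delta_{\gamma,V}(x,t)-\Delta_{\gamma,U}(x',t)|\le2\|Vx-Ux'\|.\tag{1}$$

No list of bounded length can approximate every $V$ on all units of an arbitrary pool. The key observation is that a candidate $U$ only has to approximate $V$ on the core-set that $U$ itself selects.

**Lemma 2.** *Let $\mathcal K\subseteq\mathcal V$ be nonempty, closed and convex, and let $\alpha>0$. For each $U\in\mathcal K$, let $S(U)$ be any set of at most $n$ units. There is a list of at most $(2qn+1)^{8q/\alpha^2}$ members of $\mathcal K$ such that, for every $V\in\mathcal K$, some listed $U$ satisfies*
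$$\|(V-U)x_i\|\le\alpha\quad\text{for all }i\in S(U).\tag{2}$$

*Proof.* Let $\lambda=\alpha/\sqrt q$. Build a tree rooted at any member of $\mathcal K$. The children of $U$ are the Frobenius projections onto $\mathcal K$ of the matrices $U\pm\lambda e_jx_i^\top$, for $j\le q$ and $i\in S(U)$. List all nodes of depth at most $T=\lfloor8/\lambda^2\rfloor$. There are at most $(2qn+1)^T$ of them.

If (2) fails at $U$, then $\pm e_j^\top(V-U)x_i>\lambda$ for some $i\in S(U)$, some $j$ and some sign. The corresponding child $U'$ satisfies
$$\|V-U'\|_F^2\le\|V-U\mp\lambda e_jx_i^\top\|_F^2<\|V-U\|_F^2-\lambda^2.$$
Follow such children from the root. If (2) failed at all depths $0,\dots,T$, the squared distance would fall by more than $(T+1)\lambda^2>8$, which is impossible. □

**Theorem 3.** *For every pool, target $p$ and class $\mathcal G$, there is a set $A$ of units, chosen without any outcomes, with*
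$$\log|A|\le C_k\varepsilon^{-2}+\min\big\{2H(\varepsilon/8),\ C_k\varepsilon^{-2}\log(1/\varepsilon)\big\}$$
*and the following property. Any two models that agree within $s$ on $A$ satisfy*
$$\|\tau_f-\tau_{f'}\|_p\le\omega_p(s+\varepsilon)+\varepsilon.$$
*In particular, any model that fits the outcomes on $A$ within $\eta$ has error at most $\omega_p(2\eta+\varepsilon)+\varepsilon$.*

*Proof.* Let $\alpha=\varepsilon/8$. By (E1), $\mathcal V$ is a union of $\exp(Cq/\alpha^2)$ closed convex pieces, each of $\|\cdot\|_p$-diameter at most $2\alpha$. We apply Lemma 2 to each piece, and let $A$ be the union of $S(U)$ over all listed $U$. Two choices of $S$ give the two size bounds. Below, $(\gamma,V)$ describes two models that agree within $s$ on $A$.

*First choice.* In each arm, take a maximal set of units whose images $Ux_i$ are more than $\alpha$ apart, and let $S(U)$ be the union of the two sets. A volume bound gives $n\le2(1+3/\alpha)^q$, so $\log|A|\le C_k\varepsilon^{-2}\log(1/\varepsilon)$.

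Let $U$ satisfy (2) in a piece containing $V$. Every unit $i$ has a unit $j\in S(U)$ in the same arm with $\|Ux_i-Ux_j\|\le\alpha$, and hence $\|Ux_i-Vx_j\|\le2\alpha$. By (1), $|\Delta_{\gamma,U}(x_i,t_i)|\le s+4\alpha$.

*Second choice.* For each $\hat\gamma$ in an $\alpha$-net of $\mathcal G^2$, let $S(U)$ be one unit that maximizes $|\Delta_{\hat\gamma,U}|$ over the pool. Take the union of the resulting sets over $\hat\gamma$. Now $n=1$, so $\log|A|\le C_k\varepsilon^{-2}+2H(\alpha)$.

Choose $\hat\gamma$ within $\alpha$ of $\gamma$, and then $U$ satisfying (2) in a piece containing $V$. Writing $S(U)=\{j\}$, we have
$$\max_i|\Delta_{\gamma,U}(x_i,t_i)|\le|\Delta_{\hat\gamma,U}(x_j,t_j)|+2\alpha\le|\Delta_{\gamma,U}(x_j,t_j)|+4\alpha\le s+6\alpha.$$

In both cases, $(\gamma,U)$ describes two models that agree within $s+\varepsilon$ on the whole pool. Their effects are therefore within $\omega_p(s+\varepsilon)$. By (1), replacing $U$ by $V$ changes the difference of the effects by at most $4\|V-U\|_p\le8\alpha=\varepsilon$ in $L_2(p)$. □

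*Remark.* By (E2), $\log|A|=O(\varepsilon^{-2})$ when $k\le2$. The same holds for every fixed $k$ when the heads have a fixed architecture with bounded weights, since then $H(r)=O(\log(1/r))$.

For Lipschitz or monotone heads and $0<\eta\le1/2$, rescaling the heads gives $\omega_p(3\eta)\le\frac32\omega_p(2\eta)$, and constant heads give $\omega_p(2\eta)\ge2\eta$. Taking $\varepsilon=\eta$ therefore gives error at most $2\omega_p(2\eta)$. This is within a factor 4 of the best guarantee available with all outcomes.

**Lower bounds.** All lower bounds in this section rest on a set that meets the kernel of every low-rank map.

**Lemma 4.** *Let $Z_{n,q}=\{e_j+w:\ j\le n,\ \|w\|\le\sqrt{q/n}\}\subset\mathbb R^n$. Every linear map on $\mathbb R^n$ of rank at most $q$ vanishes at some point of $Z_{n,q}$.*

*Proof.* Let $P$ be the orthogonal projector onto the row space of the map. Since $\sum_j\|Pe_j\|^2\le q$, some $j$ has $\|Pe_j\|^2\le q/n$. Take the point $e_j-Pe_j$. □

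Given $S^*\subseteq\mathcal X$ and $\delta>0$, take a finite $\delta/2$-net $S\subseteq S^*$. The *pool built on $S^*$* has one treated unit and one control at each point of $S$, and $2|S|$ further controls at the origin. Its target $p$ may be either the point mass at the origin or the empirical distribution of its covariates. Our bounds hold for both.

**Lemma 5.** *The pool built on $S^*$ has the following properties.*

*(a) Suppose that for all models $f,f'$, some $x\in S^*$ has $|f(x,1)-f'(x,1)|\ge|f(0,1)-f'(0,1)|$. Then the pool is $\delta$-identifying.*

*(b) Suppose that a random pair of models always has $|\tau_f(0)-\tau_{f'}(0)|\ge a$. Suppose also that an algorithm, run with the same random seed and no noise, sees the same outcomes under both models with probability at least $0.9$. Then under some model its error is at least $a/3$ with probability at least $0.45$.*

*Proof.* (a) Let two models agree within $s$ on the pool. Their effects differ by at most $2s$ on $S$. At the origin, their control means differ by at most $s$. Their treated means differ there by at most $s+\delta$, because $x$ is within $\delta/2$ of a treated unit and both models are 1-Lipschitz.

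(b) Since $p(\{0\})\ge1/2$, the two effects are at distance at least $a/\sqrt2>2a/3$. A common output thus has error at least $a/3$ for one of them. Now average over the pair and over its two members. □

**Theorem 6.** *Suppose $\mathcal G$ contains $(0,0)$ and the pairs $(0,\ z\mapsto(a-|z_1|)_+)$ for all $a\in(0,1]$. For every $B\ge1$ and $\delta>0$, there is a $\delta$-identifying pool on which every algorithm with budget $B$ has error at least*
$$\frac{c}{\sqrt{k\log(2B)}}$$
*with probability at least $0.45$, for some model and noiseless outcomes.*

*Proof.* Let $d=n=\lceil16k\log(20B)\rceil$, and build the pool on $S^*=\frac12Z_{n,2k}$. For any two models, Lemma 4 gives $x\in S^*$ with $Wx=W'x=0$. So Lemma 5(a) applies.

Draw $b$ uniformly from $\{\pm1\}^n$, put $a=1/(4\sqrt n)$, and define
$$f_b(x,0)=0,\qquad f_b(x,1)=\big(a-|b\cdot x|/\sqrt n\big)_+.$$
The effect at the origin is $a$. At $x=(e_j+w)/2$, the value $f_b(x,1)$ is zero unless $|b\cdot w|>1/2$. By Hoeffding's inequality, this event has probability at most $2e^{-n/(16k)}\le1/(10B)$.

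The units queried under the zero model do not depend on $b$. With probability at least $0.9$, $f_b$ vanishes on all of them, and then the two runs coincide. Lemma 5(b) completes the proof. □

*Remark.* The theorem applies to QHTE and to every other acquisition rule. The pool has only $O(k\log(2B))$ covariates. If $k$ is fixed and $\delta$ is any fixed fraction of $a$, its size can be taken polynomial in $B$.

With monotone heads, outcomes reveal information about the representation. The next construction releases this information one round at a time.

**Theorem 7.** *Consider monotone heads. For all $1\le R\le B$ and $\delta>0$, there is a $\delta$-identifying pool on which every algorithm with budget $B$ and $R$ rounds has error at least*
$$c\max\left\{\frac1{R\sqrt{\log(2B)}},\ \frac1{\sqrt B}\right\}$$
*with probability at least $0.45$, for some model and noiseless outcomes.*

*Proof.* We give one pool for each term of the maximum.

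*Step 1: a code.* Let $M=10RB$ and $n=\lceil64\log M\rceil$. Two independent uniform sign vectors have $|b\cdot b'|>n/4$ with probability at most $2e^{-n/32}$. By a union bound, there is a set $\mathcal C\subset\{\pm1\}^n$ of size $M$ with $|b\cdot b'|\le n/4$ for all distinct members.

Each $z=e_j+w\in Z_{n,1}$ has at most one $b\in\mathcal C$ with $|b\cdot z|<1/5$. Indeed, such a $b$ has $|b\cdot w|>4/5$. Two of them would give $|(b\pm b')\cdot w|>8/5$ for one choice of sign, whereas $\|b\pm b'\|\|w\|\le\sqrt{5/2}<8/5$.

*Step 2: the pool.* The covariate space has one orthogonal block $\mathbb R^n$ for each word over $\mathcal C$ of length less than $R$. We generate a point by starting from the empty word and $o_0=0$, and doing the following for $\ell=1,\dots,R$.

- Place an arbitrary $z_\ell\in Z_{n,1}$ in the block of the current word.
- If some $b\in\mathcal C$ has $|o_{\ell-1}+b\cdot z_\ell|<1/10$, append $b$ to the word and set $o_\ell=o_{\ell-1}+b\cdot z_\ell$. Otherwise stop.

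All other blocks are zero. Since $|o_{\ell-1}|<1/10$, Step 1 shows that the appended letter is unique. Call the final word the *address* of the point and of its negative. Let $T$ be the set of generated points, each of norm at most $2\sqrt R$. Build the pool on $S^*=(T\cup-T)/(2\sqrt R)$.

*Step 3: identification.* Write two treated means as $g(u\cdot x)$ and $g'(u'\cdot x)$. After changing the signs of $u$ and $u'$ if needed, both heads are nondecreasing. Assume $g(0)\ge g'(0)$.

Choose each $z_\ell$ orthogonal to the part of $u$ in the current block, as Lemma 4 allows. This gives $x\in S^*$ with $u\cdot x=0$. Replacing $x$ by $-x$ if needed, we also have $u'\cdot x\le0$. Then $g(u\cdot x)-g'(u'\cdot x)\ge g(0)-g'(0)$, so Lemma 5(a) applies.

*Step 4: the hidden models.* Draw $\mathbf b=(b_1,\dots,b_R)$ uniformly from $\mathcal C^R$. Let $u_{\mathbf b}$ be the unit vector with $b_\ell/\sqrt{Rn}$ in the block of $(b_1,\dots,b_{\ell-1})$, for each $\ell$. Put $a=1/(20R\sqrt n)$ and
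$$f^\pm_{\mathbf b}(x,0)=0,\qquad f^\pm_{\mathbf b}(x,1)=\max\{-a/2,\ \min\{a/2,\ u_{\mathbf b}\cdot x\pm a/2\}\}.$$
The two effects at the origin differ by $a$. Wherever $|u_{\mathbf b}\cdot x|\ge a$, both treated means equal $(a/2)\operatorname{sign}(u_{\mathbf b}\cdot x)$.

Consider a treated unit whose address is not $\mathbf b$. Let $\ell$ be the least index such that $(b_1,\dots,b_\ell)$ is not a prefix of that address. Only the first $\ell$ blocks of $u_{\mathbf b}$ meet the unit's covariate $x$, and
$$u_{\mathbf b}\cdot x=\pm\frac{o_{\ell-1}+b_\ell\cdot z_\ell}{2R\sqrt n}.$$
Since $b_\ell$ was not appended, this has absolute value at least $a$. The outcome is therefore the same under both models, and depends on $\mathbf b$ only through $b_1,\dots,b_\ell$.

*Step 5: one letter per round.* Fix the random seed. Call round $\ell$ *lucky* if it queries a treated unit whose address begins with $(b_1,\dots,b_\ell)$.

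By Step 4 and induction, the event that no round before $\ell$ is lucky is determined by $b_1,\dots,b_{\ell-1}$. On that event, these letters also determine the queries of round $\ell$, under both models. Each query matches at most one value of the independent letter $b_\ell$. So round $\ell$ is the first lucky round with probability at most $B/M$.

With probability at least $1-RB/M=0.9$, no round is lucky and the two runs coincide. Lemma 5(b) gives the first term, because $n\le C\log(2B)$.

*Step 6: unlimited rounds.* Repeat Steps 1–4 with depth 1 in place of $R$, and with $M=10\cdot2^B$. Then $a\ge c/\sqrt B$. Until a treated unit with address $(b_1)$ is queried, each outcome takes at most two possible values. For a fixed seed, the decision tree formed by these outcomes contains fewer than $2^B$ queries. The probability that any of them has address $(b_1)$ is at most $2^B/M=0.1$. Lemma 5(b) gives the second term. □

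*Remark.* When $\eta\le\varepsilon$, matching every pool with a budget polynomial in $1/\varepsilon$ requires $\Omega\big(1/(\varepsilon\sqrt{\log(1/\varepsilon)})\big)$ rounds.

## 5. The Proposed Method

We now give a method for monotone heads, called DHTE (**D**isagreement-based **HTE** estimation). For a subgroup $x_0$ and an arm $t$, it fits an optimistic and a pessimistic model, each with its own representation. It queries a unit on which they disagree, and refits. If there is no such unit, the two fits prove that the whole pool could not guarantee a much better answer.

The analysis needs coordinates in which fitting is convex. We obtain them by describing a head through the points where it crosses fixed levels.

Let $L$ be the least positive integer with $\alpha:=2/(2^L-1)\le\varepsilon/6$. Define levels $\nu_j=-1+j\alpha$ for $0\le j<2^L$. Let $\beta$ have one coordinate for each dyadic subinterval $J$ of $\{0,\dots,2^L-1\}$, and put $\theta_j=\sum_{J\ni j}\beta_J$. This sum has $L+1$ terms. The *parameters* form the compact convex set
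$$\Theta=\big\{v=(u,\beta):\ \|u\|\le1,\ \ \|\beta\|^2\le9+36L,\ \ \theta_{j+1}-\theta_j\ge\alpha\text{ for all }j\big\}.$$
Let $g_v$ interpolate the points $(\theta_j,\nu_j)$ linearly, and be constant beyond them. It is nondecreasing and 1-Lipschitz, with values in $[-1,1]$. Write $F_v(x)=g_v(u\cdot x)$.

**Definition 4.** Let $[l,r]$ intersect $[-1,1]$. A parameter *respects* $(x,[l,r])$ if $\theta_j\le u\cdot x$ whenever $\nu_j<l$, and $\theta_j\ge u\cdot x$ whenever $\nu_j>r$.

These constraints are linear in $v$.

**Lemma 8.**

*(a) For each model $f$ and arm $t$, there is one parameter that respects every $(x,[l,r])$ with $f(x,t)\in[l,r]$.*

*(b) If $v$ respects $(x,[l,r])$, then $F_v(x)\in[l-\alpha,r+\alpha]$.*

*(c) If $F_v(x)\notin[l-2\alpha,r+2\alpha]$, then $v$ is at distance at least $\alpha/\sqrt{L+2}$ from every parameter that respects $(x,[l,r])$.*

*Proof.* (a) Write $f(x,t)=g(u\cdot x)$ with $g$ nondecreasing, and extend $g$ with slope 1 outside $[-1,1]$. Choose $\theta_j\in[-3,3]$ with $g(\theta_j)=\nu_j$. Monotonicity gives the constraints of Definition 4. Together with the Lipschitz property, it also gives $\theta_{j+1}-\theta_j\ge\alpha$.

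Set $\beta_J=\theta_0$ for the full interval. For an interval $J$ with parent $J'$, set $\beta_J=\theta_{\min J}-\theta_{\min J'}$. These coefficients telescope to $\theta_j$. At each of the $L$ depths below the root, they are nonnegative and sum to at most 6. Hence $\|\beta\|^2\le9+36L$.

(b) By symmetry we treat the lower end, and we may assume $l>-1$. The largest level $\nu_j<l$ is at least $l-\alpha$. Since $\theta_j\le u\cdot x$, we have $F_v(x)\ge\nu_j$.

(c) Suppose $F_v(x)<l-2\alpha$, and take $j$ as in (b). Then $g_v(\theta_j)-g_v(u\cdot x)>\alpha$, so $\theta_j-u\cdot x>\alpha$. This linear function of $v$ has norm at most $\sqrt{L+2}$, and is nonpositive at every parameter that respects $(x,[l,r])$. The upper end is symmetric. □

**Algorithm 1: DHTE for arm $t$ and subgroup $x_0$**

Start with $I=[-1,1]$. While $I$ has length greater than $6\alpha$, repeat these steps.

1. Let $\kappa_-<\kappa_+$ be the points that cut $I$ into thirds.
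2. Let $\Theta'$ be the set of parameters that respect $(x_i,[y_i-\eta,y_i+\eta])$ for every unit $i$ queried so far. Let $K^+$ be the part of $\Theta'$ that respects $(x_0,[\kappa_+,1])$, and $K^-$ the part that respects $(x_0,[-1,\kappa_-])$.
3. If $K^+$ is empty, delete the upper third of $I$. Otherwise, if $K^-$ is empty, delete the lower third. After a deletion, start the next iteration.
4. Let $v^\pm$ be the point of least norm in $K^\pm$.
5. If some unit $i$ in arm $t$ has $|F_{v^+}(x_i)-F_{v^-}(x_i)|>2\eta+4\alpha$, query one such unit. Otherwise leave the loop.

Output $I$.

We run the algorithm on both arms, and estimate $\tau_f(x_0)$ by the difference of the two midpoints. Each iteration solves two convex programs and makes one pass over the pool.

**Theorem 9.** *For monotone heads, every pool and every $x_0\in\mathcal X$, DHTE makes $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ queries and has error at most $3\omega_{x_0}(2\eta+\varepsilon)+\varepsilon$. Moreover, any two models that fit the queried outcomes within $\eta$ have effects at $x_0$ within twice this bound.*

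*Proof.* *Validity.* Let $f'$ fit the queried outcomes within $\eta$. If $f'(x_0,t)\ge\kappa_+$, Lemma 8(a) shows that $K^+$ is nonempty, so the upper third is not deleted. The lower third is treated in the same way. Thus $I$ always contains $f'(x_0,t)$.

*Length.* Suppose the loop is left at Step 5. Form two models whose means are $F_{v^\pm}$ in arm $t$ and zero in the other arm. They agree within $2\eta+4\alpha$ on the pool. By Lemma 8(b), their effects at $x_0$ differ by at least $|I|/3-2\alpha$. Therefore
$$|I|\le3\omega_{x_0}(2\eta+4\alpha)+6\alpha\le3\omega_{x_0}(2\eta+\varepsilon)+\varepsilon.$$
This also holds if the loop ends with $|I|\le6\alpha$. Both accuracy claims follow by adding over the two arms.

*Queries.* The interval changes $O(\log(1/\varepsilon))$ times. Between changes, the convex sets $K^\pm$ only shrink. If $v$ is the point of least norm in a convex set and $v'$ belongs to that set, then $\|v'\|^2\ge\|v\|^2+\|v'-v\|^2$.

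After a query at unit $i$, at least one of $F_{v^\pm}(x_i)$ lies outside $[y_i-\eta-2\alpha,\ y_i+\eta+2\alpha]$. By Lemma 8(c), either one of $K^\pm$ becomes empty, or $\|v^+\|^2+\|v^-\|^2$ increases by at least $\alpha^2/(L+2)$. This sum never exceeds $2(10+36L)$. So there are $O(L^2/\alpha^2)$ queries between changes, which gives the stated total. □

*Remark.* Consider one subgroup, monotone heads and $\delta$-identifying pools, with $\eta$ and $\delta$ negligible. By Theorems 3 and 7, the optimal worst-case error with any fixed number of rounds is of order $(\log B)^{-1/2}$. By Theorems 7 and 9, with unlimited rounds it is $B^{-1/2}$, up to a factor $\log^{3/2}B$.

DHTE also yields an estimate of the whole effect function.

**Corollary 10.** *For monotone heads, every pool and every $p$, a budget of $O(\varepsilon^{-6}\log^3(1/\varepsilon))$ gives, with probability at least $0.9$, error at most*
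$$6\big(\mathbb E_{x\sim p}\,\omega_x(2\eta+\varepsilon)^2\big)^{1/2}+3\varepsilon.$$
*On a $\delta$-identifying pool, this is $O(\eta+\delta+\varepsilon)$.*

*Proof.* Draw $n=\lceil C\varepsilon^{-4}\rceil$ subgroups from $p$ and run DHTE on each. Output $\tau_{f'}$ for any model $f'$ that fits all queried outcomes within $\eta$. By Theorem 9, the function
$$\phi_{f'}(x)=\big(|\tau_{f'}(x)-\tau_f(x)|-6\omega_x(2\eta+\varepsilon)-2\varepsilon\big)_+$$
vanishes on the sample. As $f'$ ranges over all models, these functions are bounded by 4. By (E1) and (E2), they have $L_2$ $r$-nets of size $\exp(C/r^2)$ under every distribution.

For a class bounded by 4, Györfi et al. (2002, Theorem 11.2) bound the probability that some member has $\|\phi\|_p>2\|\phi\|_n+\varepsilon$ by $3\mathcal N e^{-cn\varepsilon^2}$. Here $\|\cdot\|_n$ is the empirical norm, and $\mathcal N$ bounds the empirical $L_2$ covering numbers at radius $\sqrt2\varepsilon/24$. Our choice of $n$ makes this probability at most $0.1$. Outside that event, $\|\phi_{f'}\|_p\le\varepsilon$. □

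The pools of Theorem 7 are $\delta$-identifying, so the exponential gain from alternation holds for the PEHE loss on such pools. However, the benchmark in Corollary 10 can exceed $\omega_p$. The next result shows that it cannot be replaced by $\omega_p$. With $K$ a large constant, it gives the last row of Table 1.

**Proposition 11.** *Consider monotone heads. For all $K,B\ge1$, there are a pool, a target $p$ and a number $a\ge c/(K\sqrt{\log(2B)})$ such that $\omega_p(s)\le2s+100ae^{-K^2/8}$ for all $s$. Yet every algorithm with budget $B$ has error at least $a$ with probability at least $0.45$, for some model and noiseless outcomes.*

*Proof.* Let $n=\lceil8K^2\log(10B)\rceil$, $\rho=K/\sqrt n$, $a=1/(10\sqrt n)$ and $\delta=e^{-K^2/8}/\sqrt n$. Put controls at the points of $\{\pm n^{-1/2}\}^n$, and let $p$ be uniform on them. Put treated units on a $\delta$-net of the ball of radius $\rho$ about the origin.

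Take two models that agree within $s$ on the pool, and let $P$ project onto the span of their two index vectors. Both models are unchanged when $x$ is replaced by $Px$. So at a control point $x$, their effects differ by at most $2s+2\delta+2(\|Px\|-\rho)_+$. Hoeffding's inequality gives $p(\|Px\|>r)\le4e^{-nr^2/4}$. Integrating,
$$\mathbb E_p(\|Px\|-\rho)_+^2\le\int_\rho^\infty8re^{-nr^2/4}\,dr=\frac{16}{n}e^{-K^2/4}.$$
This proves the bound on $\omega_p$.

For uniform $b\in\{\pm1\}^n$, let $f_b(x,0)=0$ and $f_b(x,1)=(b\cdot x-1/2)_+/\sqrt n$. Under $p$, the variable $b\cdot x$ is symmetric with variance 1. Hence $\|\tau_{f_b}\|_p\ge(2^{-1/2}-1/2)/\sqrt n>2a$. A given treated unit has a nonzero outcome with probability at most $e^{-1/(8\rho^2)}\le1/(10B)$. The runs under $f_b$ and under the zero model thus coincide with probability at least $0.9$. We conclude by averaging, as in Lemma 5(b). □

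## 6. Random Noise

We now let $y_i=f(x_i,t_i)+\xi_i$, where the $\xi_i$ are independent and $\mathbb Ee^{\lambda\xi_i}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$, with a known $\sigma\ge1$. Each unit can be measured only once. A disagreement at a few units is then undetectable, so the benchmark must change. Define $\omega_p(s;N)$ as in Definition 1, but require agreement at all except at most $N$ units.

**Theorem 12.** *There is $N\le(\sigma/\varepsilon)^{C_k}$ such that, on every pool, each of the following guarantees holds with probability at least $0.9$.*

*(a) For any $\mathcal G$ and $p$, one round with $\log B\le C_k\varepsilon^{-2}\log(\sigma/\varepsilon)$ gives error at most $\omega_p(\varepsilon;N)+\varepsilon$.*

*(b) For monotone heads and any $x_0$, at most $N$ adaptive queries give error at most $3\omega_{x_0}(\varepsilon;N)+\varepsilon$.*

*Moreover, Theorems 6 and 7 hold under Gaussian noise, with $\omega_x(s;N)$ in Definition 3, for every $N$.*

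*Proof.* (a) Follow the proof of Theorem 3 with $\alpha=\varepsilon/8$. For each $U$, split each arm into at most $M=(C_k/\alpha)^{2k}$ cells whose images under $U$ have diameter at most $\alpha$. Choose a group of $n$ units from every cell that has that many, and let $S(U)$ be the union of these groups.

Lemma 2 produces at most $\exp(C_k\alpha^{-2}\log(nM))$ groups in total. The average noise in a group exceeds $\alpha$ in absolute value with probability at most $2e^{-n\alpha^2/(2\sigma^2)}$. For a suitable $n$ polynomial in $\sigma/\varepsilon$, with probability at least $0.9$ this happens in no group. Output the effect of any model whose average residual lies in $[-\alpha,\alpha]$ on every group.

Let $(\gamma,V)$ describe this model and the truth. Then the average of $\Delta_{\gamma,V}$ on each group is at most $2\alpha$ in absolute value. Take $U$ satisfying (2) in a piece containing $V$. If the cell of unit $i$ has a group, then $\|Ux_i-Vx_j\|\le2\alpha$ for every $j$ in that group. Averaging (1) gives $|\Delta_{\gamma,U}(x_i,t_i)|\le6\alpha$. At most $2Mn$ units lie in other cells, and we finish as in Theorem 3.

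(b) Run Algorithm 1 with $\eta=\alpha$, and change Step 5 as follows. If fewer than $n$ unqueried units of the arm have disagreement above $6\alpha$, leave the loop. Otherwise query $n$ of them, and fit a model $\hat f$ to these outcomes by least squares. Choose one of the $n$ units uniformly. Add only its constraint in Step 2, with its fitted value in place of $y_i$.

Given the past, the noise on these units is fresh. In the empirical norm, least squares satisfies $\|\hat f-f\|_n^2\le2\langle\xi,\hat f-f\rangle_n$. By (E1) and (E2), the class has an $r$-net of size $\exp(C/r^2)$. The sub-Gaussian maximal inequality then gives
$$\mathbb E\|\hat f-f\|_n^2\le C\sigma\Big(r+\frac1{r\sqrt n}\Big).$$
Take $r=n^{-1/4}$. By Markov's inequality, the chosen fitted value is wrong by more than $\alpha$ with probability at most $C\sigma n^{-1/4}/\alpha^2$.

Let $T$ be the query bound of Theorem 9, and take $n=\lceil(10C\sigma T/\alpha^2)^4\rceil$. With probability at least $0.9$, all of the at most $T$ fitted values are accurate within $\alpha$. The proof of Theorem 9 then applies. When the loop is left at Step 5, the two fits agree within $6\alpha\le\varepsilon$ at all but $n(T+1)$ units.

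For the lower bounds, repeat every unit $N+1$ times. Then $\omega_x(s;N)$ equals the original $\omega_x(s)$, and the query arguments are unchanged. An algorithm with noiseless outcomes can add Gaussian noise itself, so such noise cannot help. □

## 7. Conclusion

We studied the outcome budget for HTE estimation when a bounded linear representation must be learned and overlap may fail. A core-set whose size is independent of the pool and the dimension always exists, but in the worst case its size is exponential in $\varepsilon^{-2}$. For one subgroup and a monotone single-index model, alternating between fitting and querying reduces the budget to nearly $\varepsilon^{-2}$, and no fixed number of rounds achieves this.

The lower bounds concern worst-case pools, and the fit in Theorem 3 is not claimed to be computationally efficient. Three gaps remain. For $k\ge3$ and general Lipschitz heads, our exponents differ by a logarithm. The number of rounds needed for a polynomial budget lies between about $\varepsilon^{-1}$ and $\varepsilon^{-2}$. Under random noise, we have not optimized the polynomial $N$.
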